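# Sharp stability thresholds for optimal control problems with oscillating time-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a weight on the stage cost may decay before infinite-horizon optimal control fails to stabilize a discrete-time system. The weight is only known to lie between two geometric sequences. We assume that the unweighted stage cost dominates a state measure, that the unweighted optimal cost is at most $1/L$ times this measure, and that the measure of the next state is at most $K$ times the stage cost, with $L\le 1/2$ and $K\ge e$. We find, up to its boundary, the exact set of envelopes that guarantee exponential stability for all such systems. For a discount $\gamma^k$ multiplied by any factor bounded above and away from zero, the critical value of $1-\gamma$ is asymptotic to $L^2/\ln K$ as $L\to0$. For linear-quadratic problems it is of order $L^{3/2}/\ln K$. Without the bound on the next state, we obtain the exact worst-case rate as a function of the amplitude of the factor. The lower bounds come from time-invariant linear or bilinear systems.

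## 1 Introduction

Whether optimal inputs stabilize a system depends on how the cost weighs the future. For discounted costs the answer is well documented [2,3,4,5]. If the stage cost dominates a state measure, and the undiscounted optimal cost is at most $1/L$ times this measure, then every discount factor $\gamma>1-L$ is stabilizing. Variable discounting has been studied in growth theory [6]. For general nonlinear systems, the closest work is that of Benahmed et al. [1], who treat stage costs multiplied by a weight lying between two geometric sequences. Their explicit criteria [1, Proposition 3 and Corollary 2] also require the weighted optimal cost to be bounded in terms of the *current* weight. This is harmless when the weight decreases, but costly when it oscillates. If the weight is $\gamma^k$ times a factor with values in $[1,\kappa]$, the resulting condition is $\gamma>1-L/\kappa$, and both the stability margin and the certified convergence rate vanish as $\kappa$ grows. To our knowledge, it is not known whether this loss is real.

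We answer this question with stability results and matching counterexamples, under assumptions on the unweighted problem only.

- If the stage cost is merely detectable, the margin $L/\kappa$ is optimal up to a factor $1/(1-3L)$, for $L<1/3$.
- If the stage cost dominates the state measure, we compute the exact worst-case rate. Without discounting and for fixed $L$, the time constant grows like $\ln\kappa$ rather than $\kappa$.
- If, moreover, the measure of the next state is at most $K$ times the stage cost, the rate no longer depends on $\kappa$, and the envelope alone guarantees stability. The threshold is then not $1-L$ but, for $L\le1/2$ and $K\geq e$,
$$\gamma^\star=\exp\Big(-\frac{\ln^2(1-L)}{\ln K-\ln(1-L)}\Big),\qquad 1-\gamma^\star\sim\frac{L^2}{\ln K}\quad(L\to0).$$
Below $\gamma^\star$, a linear time-invariant system with a 1-norm cost and a periodically modulated discount has unbounded optimal solutions.
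- If, in addition, the problem is linear-quadratic, the worst-case margin is of order $L^{3/2}/\ln K$ as $L\to0$.

All thresholds are worst-case over systems of any dimension. The use of the optimal value function as a Lyapunov function follows [7,2,1]. The idea of reducing a class of systems to a scalar extremal problem, and realizing its solution by an example, comes from the analysis of model predictive control in [8]. The new ingredients are a fractional normalization of the value function, its linear-quadratic counterpart, and the extremal systems.

Section 2 fixes the notation, Section 3 states the problem and Section 4 lists the conditions. The stability results are in Section 5 and the lower bounds in Section 6. Section 7 contains two examples and Section 8 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the 1-norm, and $\mathbf e_0,\mathbf e_1,\dots$ for the canonical basis vectors. Times are non-negative integers. Empty sums equal $0$ and empty products equal $1$. Throughout, we fix $L\in(0,1/2]$ and $K\ge e$, and we set
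$$\theta:=1-L,\qquad a:=\ln\frac1\theta,\qquad s:=\frac{a}{\ln K+2a}.$$
We have $L<a\le L/\theta$ and
$$(\theta^2/K)^s=\theta,\qquad 0<s\le L. \tag{1}$$
The last inequality is equivalent to $a(1-2L)\le L\ln K$, which holds since $a(1-2L)\le L$.

## 3 Objective

### 3.1 System and cost function

Consider the system
$$x(k+1)=f(x(k),u(k),k),\qquad u(k)\in\mathcal U(x(k),k)\ne\emptyset, \tag{2}$$
with state in $\mathbb R^{n_x}$ and input in $\mathbb R^{n_u}$. The cost from state $x$ at time $\tau$ is
$$J(x,\tau,\mathbf u):=\sum_{k=\tau}^\infty w_k\,\ell(x(k),u(k)), \tag{3}$$
where $\ell\ge0$ and $w_k>0$. In the notation of [1], $\ell=\ell_1$ and $w_k=\ell_2(k)$.

**Standing Assumption (SA).** For any $(x,\tau)$, some admissible input sequence minimizes (3). The minimum is denoted by $V^\star(x,\tau)$. □

An *optimal solution* is a solution to (2) generated by a minimizing sequence. Along such a solution we write $p_k:=w_k\ell(x(k),u(k))$ and $T_k:=\sum_{j\ge k}p_j$. The value function will always be finite, so the principle of optimality gives
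$$T_k=V^\star(x(k),k)=p_k+T_{k+1}. \tag{4}$$
Conversely, summing the Bellman equation shows that every solution to the closed-loop inclusion of [1] is optimal in this sense.

### 3.2 Problem formulation

As in item (v) of [1, Proposition 3], the weight satisfies
$$c_1\underline\gamma^k\le w_k\le c_2\overline\gamma^k\qquad\text{for all }k, \tag{5}$$
with $c_1,c_2>0$ and $0<\underline\gamma\le\overline\gamma$. Nothing else is assumed about it. An important special case is the modulated discount
$$c\gamma^k\le w_k\le\kappa c\gamma^k\qquad\text{for all }k, \tag{6}$$
where $c>0$. We call $\kappa\ge1$ the *contrast*. Let $\sigma:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ be a continuous state measure, for instance a power of a norm.

**Problem 1.** Given a class of systems and stage costs, find the envelopes (5) or (6) for which every member of the class and every such weight yield *global exponential stability*. This means that there are $\lambda\in[0,1)$ and constants $M_\tau$ such that every optimal solution from any $(x,\tau)$ satisfies $\sigma(x(k))\le M_\tau\lambda^{k-\tau}\sigma(x)$ for all $k\ge\tau$. □

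## 4 Detectability, stabilizability and growth conditions

None of the next conditions involves the weight.

**Condition 1.** For any $x$ and admissible $u$, $\ell(x,u)\ge\sigma(x)$. □

**Condition 2.** There is a function $V$ such that, for any $(x,\tau)$, we have $0\le V(x,\tau)\le\sigma(x)/L$, and some $u\in\mathcal U(x,\tau)$ satisfies
$$\ell(x,u)+V(f(x,u,\tau),\tau+1)\le V(x,\tau).\qquad\square$$

**Condition 3.** For any $(x,\tau)$ and $u\in\mathcal U(x,\tau)$, $\sigma(f(x,u,\tau))\le K\ell(x,u)$. □

Condition 1 is the detectability condition of [1] with zero storage function. Condition 2 holds with the unweighted optimal value function whenever the latter is attained and is at most $\sigma/L$. Thus $L$ is the constant in item (iv) of [1, Proposition 3] for a constant weight. Condition 3 is a linear growth bound. For instance, it holds for some $K$ if $|f(x,u,\tau)|\le\text{const}\cdot(|x|+|u|)$ and $\sigma$ and $\ell$ are positive definite quadratic forms in $x$ and $(x,u)$, respectively.

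The conditions become weaker as $L$ decreases and $K$ increases, so the ranges fixed in Section 2 exclude no system. From now on we take $\overline\gamma<1/\theta$. This is needed for the cost to be finite, as $x^+=\theta x$ with $\ell=\sigma=|x|$ shows.

The next lemma transfers Condition 2 to weighted costs.

**Lemma 1.** Suppose Conditions 1 and 2 hold. For any $(x,\tau)$, there is an admissible input sequence whose unweighted stage costs $\tilde\ell_j$, $j\ge\tau$, have the following property. If two non-negative sequences satisfy $H_j\ge\max\{\mu_j,\,L\mu_j+\theta H_{j+1}\}$ for all $j\geq\tau$, then
$$\sum_{j\ge\tau}\mu_j\tilde\ell_j\le H_\tau\,\sigma(x)/L.\qquad\square$$

**Proof.** Apply the input of Condition 2 at each step, and let $v_j$ be the value of $V$ at time $j$. Then $Lv_j\le\tilde\ell_j\le v_j-v_{j+1}$, so $v_{j+1}\in[0,\theta v_j]$. An affine function on this interval is largest at an endpoint. Hence
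$$\mu_j\tilde\ell_j+H_{j+1}v_{j+1}\le\mu_j(v_j-v_{j+1})+H_{j+1}v_{j+1}\le\max\{\mu_j,\,L\mu_j+\theta H_{j+1}\}\,v_j\le H_jv_j.$$
Summing over $j$ gives the result. ■

## 5 Stability properties

### 5.1 Lyapunov-like function and its properties

We replace the weight by the value of a deterministic stopping problem, that is, by a Snell envelope:
$$h_k:=\sup_{n\ge0}\Big\{L\sum_{j=0}^{n-1}\theta^jw_{k+j}+\theta^nw_{k+n}\Big\}.$$
Separating the term $n=0$ gives $h_k=\max\{w_k,\,Lw_k+\theta h_{k+1}\}$. By (5),
$$w_k\le h_k\le Cc_2\overline\gamma^k,\qquad C:=\max\Big\{1,\frac{L}{1-\theta\overline\gamma}\Big\}, \tag{7}$$
and $C=1$ when $\overline\gamma\le1$. The recursion leaves two cases.

- If $w_k<h_{k+1}$, then $h_k=Lw_k+\theta h_{k+1}<h_{k+1}$. We call such a time $k$ *rising*.
- Otherwise, $h_k=w_k\ge h_{k+1}$.

**Proposition 1.** Suppose Conditions 1 and 2 and (5) hold. Then the following holds.

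(i) For any $(x,k)$, $w_k\sigma(x)\le V^\star(x,k)\le h_k\sigma(x)/L$.

(ii) Along any optimal solution, $T_{k+1}\le\theta\max\{1,h_{k+1}/h_k\}\,T_k$.

(iii) If Condition 3 also holds, then $Y(x,k):=V^\star(x,k)/h_k^s$ satisfies $Y(x(k+1),k+1)\le\theta^sY(x(k),k)$ along any optimal solution. □

**Proof.** Item (i) follows from Condition 1, and from Lemma 1 with $\mu=w$ and $H=h$.

By (i), $p_k\ge w_k\sigma(x(k))\ge Lw_kT_k/h_k$. Hence (4) gives $T_{k+1}\le(1-Lw_k/h_k)T_k$. The factor equals $\theta h_{k+1}/h_k$ if $k$ is rising, and $\theta$ otherwise. This proves (ii).

For (iii), let $r:=h_k/h_{k+1}$ and note that $r>\theta$. We must show that $T_{k+1}\le(\theta/r)^sT_k$.

If $r<1$, this follows from (ii), because $\theta/r<1$ and $s\le1$.

If $1\le r\le K/\theta$, it follows from (ii) and (1), because $(\theta/r)^s\ge(\theta^2/K)^s=\theta$.

If $r>K/\theta$, then $h_k=w_k$. By (i) and Condition 3,
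$$T_{k+1}\le\frac{h_{k+1}}{L}K\,\ell(x(k),u(k))=\frac{K}{Lr}\,p_k.$$
Hence $T_k\ge(1+Lr/K)T_{k+1}$. Put $z:=\theta r/K>1$. The weighted arithmetic-geometric mean inequality and (1) give
$$1+\frac{Lr}{K}=\frac{\theta+Lz}{\theta}\ge\frac{z^L}{\theta}\ge\frac{z^s}{\theta}=\Big(\frac r\theta\Big)^s.\qquad\blacksquare$$

Item (ii) is the decrease inequality of [1, Proposition 1] for the bound in item (i). It guarantees almost no decrease while a much larger weight lies ahead. Item (iii) shows that this loss is recovered when $h$ falls again.

### 5.2 Global exponential stability

**Theorem 1.** Suppose Conditions 1–3 and (5) hold. Then any optimal solution from $(x,\tau)$ satisfies, for $k\ge\tau$,
$$\sigma(x(k))\le\frac{Cc_2}{Lc_1}\Big(\frac{\overline\gamma}{\underline\gamma}\Big)^{\tau}\Big(\frac{(\theta\overline\gamma)^s}{\underline\gamma}\Big)^{k-\tau}\sigma(x).$$
In particular, global exponential stability holds if
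$$\underline\gamma>(\theta\overline\gamma)^s. \tag{8}$$
When $\underline\gamma=\overline\gamma=\gamma$, the bound is uniform in $\tau$, and (8) reads $\gamma>\gamma^\star:=\theta^{s/(1-s)}=\exp\big(-a^2/(\ln K+a)\big)$. □

**Proof.** By items (i) and (iii) of Proposition 1,
$$w_k\sigma(x(k))\le T_k\le\theta^{s(k-\tau)}(h_k/h_\tau)^s\,T_\tau\le\theta^{s(k-\tau)}h_k^sh_\tau^{1-s}\sigma(x)/L.$$
It remains to use (5) and (7). ■

The constants $c_1$ and $c_2$ affect only the overshoot. In particular, every weight that is bounded above and away from zero gives the rate $\theta^s$, whatever its contrast.

### 5.3 When Condition 3 is dropped

For $\gamma\in(0,1]$ and $\kappa\ge1$, define
$$\Sigma_n:=\sum_{i=1}^n(\theta\gamma)^{-i},\qquad\Lambda_n:=\frac{\theta}{1+L\Sigma_n/\kappa},\qquad\Lambda:=\sup_{n\ge0}\Lambda_n^{1/(n+1)}.$$

**Theorem 2.** Suppose Conditions 1 and 2 hold, as well as (6) with $\gamma\le1$. Then any optimal solution from $(x,\tau)$ satisfies, for $k\geq\tau$,
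$$\sigma(x(k))\le\frac{\kappa}{L\theta}\Big(\frac\Lambda\gamma\Big)^{k-\tau}\sigma(x).$$
Moreover, for fixed $L$ and $\gamma$, $\ln(1/\Lambda)\sim ad/\ln\kappa$ as $\kappa\to\infty$, where $d:=\ln(1/(\theta\gamma))$. □

**Proof.** Suppose the times $j,\dots,j+n-1$ are rising, with $n\ge0$. By (6) and (7), $w_{j+i}\ge\gamma^{i-n}h_{j+n}/\kappa$. Hence
$$h_j=L\sum_{i=0}^{n-1}\theta^iw_{j+i}+\theta^nh_{j+n}\ge\theta^nh_{j+n}(1+L\Sigma_n/\kappa).$$
Item (ii) of Proposition 1 then gives
$$T_{j+n}\le\theta^n\frac{h_{j+n}}{h_j}T_j\le\frac{\Lambda_n}{\theta}T_j\le\frac{\Lambda^{n+1}}{\theta}T_j.$$
If $j+n$ is not rising, we also obtain $T_{j+n+1}\le\Lambda^{n+1}T_j$.

Cut $\{\tau,\dots,k-1\}$ after each non-rising time. This produces blocks of the form just considered, followed by a possibly empty run of rising times. Since $\Lambda\le1$, we get $T_k\le\Lambda^{k-\tau}T_\tau/\theta$. Item (i) of Proposition 1 yields the stated bound.

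For $n\ge1$ we have $e^{nd}\le\Sigma_n\le e^{nd}/L$. Thus, for all $n\geq0$,
$$\max\{a,\ nd-\ln(\kappa/L)\}\le\ln(1/\Lambda_n)\le a+e^{nd}/\kappa.$$
Fix $\varepsilon\in(0,1)$. The choice $n=\lfloor(1-\varepsilon)\ln\kappa/d\rfloor$ gives
$$\ln(1/\Lambda)\le\frac{(a+\kappa^{-\varepsilon})\,d}{(1-\varepsilon)\ln\kappa}.$$
Conversely, if $(n+1)d\le(1+\varepsilon)\ln\kappa$, then $\ln(1/\Lambda_n)/(n+1)\ge ad/((1+\varepsilon)\ln\kappa)$. For all larger $n$, this ratio is at least
$$d-\frac{d\,(d+\ln(\kappa/L))}{(1+\varepsilon)\ln\kappa},$$
which tends to $\varepsilon d/(1+\varepsilon)>0$ as $\kappa\to\infty$. Letting $\varepsilon\to0$ completes the proof. ■

For comparison, [1, Corollary 2] applied with the bound $V^\star(x,\tau)\le\kappa w_\tau\sigma(x)/L$ gives $1-L/\kappa$ in place of $\Lambda$.

### 5.4 When the problem is linear-quadratic

**Theorem 3.** Suppose the following holds.

(i) $f(x,u,k)=A_kx+B_ku$, all inputs are admissible, and $\ell$ is a positive semi-definite quadratic form in $(x,u)$.

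(ii) Conditions 1–3 hold, as well as (5) with $\overline\gamma\le1$.

Let $\eta:=\sqrt\theta$ and $s':=\sqrt L/(13\ln K)$. Then any optimal solution from $(x,\tau)$ satisfies, for $k\geq\tau$,
$$\sigma(x(k))\le\frac{4c_2}{Lc_1}\Big(\frac{\overline\gamma}{\underline\gamma}\Big)^\tau\Big(\frac{(\eta\overline\gamma)^{s'}}{\underline\gamma}\Big)^{k-\tau}\sigma(x).$$
In particular, global exponential stability holds if $\ln(1/\underline\gamma)\le L^{3/2}/(26\ln K)$. □

**Proof.** Let $g_k:=\sup_{j\ge0}\eta^jw_{k+j}$. Then $w_k\le g_k\le c_2\overline\gamma^k$ and $g_k=\max\{w_k,\eta g_{k+1}\}$. Hence $r_k:=g_k/(\eta g_{k+1})\ge1$, and $r_k>1$ implies $g_k=w_k$. Along an optimal solution, define
$$\omega_{k,j}:=\eta^{j-k}\frac{g_j}{g_k}=\prod_{i=k}^{j-1}\frac1{r_i},\qquad S_k:=\sum_{j\ge k}\omega_{k,j}\,p_j.$$
We have $0\le S_k\le T_k$ and $S_k=p_k+S_{k+1}/r_k$.

We first show that
$$T_k^2\le\frac2L\,g_k\,\sigma(x(k))\,S_k. \tag{9}$$
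Write $\ell(x,u)=|E(x,u)|^2$ with $E$ linear. Let $y_j$ be the values of $E$ along the optimal solution, and $z_j$ its values along the solution given by Lemma 1 from $(x(k),k)$. The sequences $\mu_j=\eta^{k-j}$ and $H_j=(1+\eta)\mu_j$ satisfy the hypothesis of that lemma. Since $w_j\le w_j/\omega_{k,j}\le g_k\eta^{k-j}$,
$$\sum_{j\ge k}w_j|z_j|^2\le\sum_{j\ge k}\frac{w_j}{\omega_{k,j}}|z_j|^2\le\frac2L\,g_k\,\sigma(x(k)).$$
By linearity, $y+t(z-y)$ is generated by an admissible input for every real $t$. Its cost is a quadratic polynomial in $t$, minimal at $t=0$. Therefore $T_k=\sum_{j\ge k}w_jy_j^\top z_j$, and the Cauchy–Schwarz inequality gives (9).

Now let $Z_k:=2T_k-S_k\in[T_k,2T_k]$. We claim that
$$Z_k\ge r_k^{s'}Z_{k+1}. \tag{10}$$
Write $r:=r_k$ and $\xi:=1-1/r$. Then $D:=Z_k-Z_{k+1}=p_k+\xi S_{k+1}\ge0$, which settles the case $r=1$.

Let $r>1$, so that $g_k=w_k$. Using (9) at time $k$ and Condition 1,
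$$D^2\ge\xi p_k(p_k+S_{k+1})\ge\xi p_kS_k\ge\frac{\xi L}{2}T_{k+1}^2.$$
Using (9) at time $k+1$, Condition 3 and $\eta\ge1/4$,
$$D^2\ge4\xi p_kS_{k+1}\ge\frac{2\xi L\eta r}{K}T_{k+1}^2\ge\frac{\xi L}{2}\,\frac rK\,T_{k+1}^2.$$
With $\delta:=\sqrt{L/32}\le1/8$, it follows that $Z_k\ge\Phi Z_{k+1}$, where
$$\Phi:=1+2\delta\sqrt\xi\,\max\{1,\sqrt{r/K}\}.$$
Put $\zeta:=\ln r$ and $b:=\ln K\ge1$, and note that $\ln(1+\delta)\ge\delta/(1+\delta)\ge8\delta/9$.

If $\zeta\le b$, then $\sqrt\xi\ge\xi\ge\zeta/(1+\zeta)\ge\zeta/(2b)$. By concavity of the logarithm,
$$\ln\Phi\ge\ln(1+\delta\zeta/b)\ge\frac{8\delta}{9}\,\frac\zeta b.$$
If $\zeta>b$, then $\sqrt\xi\ge1/2$. The convex function $\zeta\mapsto\ln(1+\delta e^{(\zeta-b)/2})$ lies above its tangent at $b$, so
$$\ln\Phi\ge\frac{8\delta}9+\frac{4\delta}9(\zeta-b)\ge\frac{4\delta}9\,\frac\zeta b.$$
As $4\delta/9\ge\sqrt L/13$, (10) holds in both cases.

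Finally, (9) and $S_\tau\le T_\tau$ give $Z_\tau\le4g_\tau\sigma(x)/L$. Iterating (10),
$$w_k\sigma(x(k))\le Z_k\le\frac4L\,\eta^{s'(k-\tau)}g_k^{s'}g_\tau^{1-s'}\sigma(x).$$
The stated bound follows from (5). The last assertion follows from $\eta<e^{-L/2}$. ■

A square-root gain of this kind is familiar from decay estimates for inverses of band matrices [9]. Those estimates depend on a condition number, which here grows with the contrast.

## 6 Lower bounds

We now show that the results of Section 5 are tight. Table 1 summarizes the outcome for modulated discounts.

| Assumptions | Contrast | Stability guaranteed if | Counterexample exists if |
|---|---|---|---|
| Detectability and stabilizability, $L<1/3$ | $\kappa$ | $1-\gamma<L/\kappa$, see [1] | $1-\gamma\ge L/((1-3L)\kappa)$ |
| Conditions 1, 2 | $\kappa$ | $\gamma>\Lambda$ | $\gamma<\Lambda$ |
| Conditions 1–3 | arbitrary | $\gamma>\gamma^\star$ | $\gamma<\gamma^\star$ |
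| Conditions 1–3, linear-quadratic, $L\le1/17$ | arbitrary | $\ln(1/\gamma)\le L^{3/2}/(26\ln K)$ | $\ln(1/\gamma)\ge8L^{3/2}/\ln K$ |

*Table 1. Weights satisfying (6) with $\gamma\le1$.*

SA holds in every construction below. Indeed, the data are continuous, the input sets are closed, an input of finite cost exists, and a bound on the cost bounds each $u(k)$. A minimizing sequence therefore has a pointwise convergent subsequence, whose limit is optimal by Fatou's lemma.

### 6.1 A family of linear systems

Let $m\ge1$, $n\ge0$, $N:=m+n$ and $G>0$. Index the coordinates of $x\in\mathbb R^N$ modulo $N$, let $u\in\mathbb R^m$, and consider
$$x_{i+1}^+=\begin{cases}G\big(x_i+\frac L\theta u_i\big),&0\le i<m,\\[2pt] \theta x_i,&m\le i<N,\end{cases}\qquad\sigma(x)=|x|_1,\qquad\ell(x,u)=|x|_1+|u|_1. \tag{11}$$
Condition 1 is clear. Condition 2 holds with $V=|x|_1/L$ and $u_i=-\theta x_i/L$, since $1+\theta/L=1/L$. Condition 3 holds if $G\le K$, since $L\le\theta$.

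Call a time $k$ *active* if $k\bmod N<m$. Let $\pi_0:=1$, and let $\pi_{k+1}:=G\pi_k$ if $k$ is active and $\pi_{k+1}:=\theta\pi_k$ otherwise. With zero input, the solution from $(\mathbf e_0,0)$ is $x(k)=\pi_k\mathbf e_{k\bmod N}$.

**Lemma 2.** Suppose that, for every active $k$,
$$\sum_{j>k}w_j\pi_j<\frac\theta L\,w_k\pi_k. \tag{12}$$
Then the zero input is the unique optimal input for (11) from $(\mathbf e_0,0)$. This remains true if the right-hand side of the dynamics at each time $k$ is multiplied by a prescribed factor $\chi_k\in(0,1]$. □

**Proof.** For any input, following the coordinate $x_{j\bmod N}(j)$ gives
$$|x(j)|_1\ge\pi_j\Big(1-\frac L\theta\sum_{k<j,\ k\text{ active}}\frac{|u(k)|_1}{\pi_k}\Big).$$
An input of finite cost therefore has cost at least
$$\sum_jw_j\pi_j+\sum_{k\text{ active}}|u(k)|_1\Big(w_k-\frac{L}{\theta\pi_k}\sum_{j>k}w_j\pi_j\Big)+\sum_{k\text{ not active}}w_k|u(k)|_1.$$
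All series converge by (12). The first is the cost of the zero input, and every coefficient of $|u(k)|_1$ is positive.

With the factors $\chi_k$, the same argument applies to $\tilde\pi_j:=\pi_j\prod_{i<j}\chi_i$. This sequence still satisfies (12), because $\tilde\pi_j/\tilde\pi_k\le\pi_j/\pi_k$ for $j>k$. ■

If $\gamma<\theta$, the choice $m=1$, $n=0$, $1<G<\min\{K,\theta/\gamma\}$ and $w_k=\gamma^k$ satisfies (12) and gives an unbounded optimal solution. So the usual threshold $1-L$ is tight for plain discounting, and only $\overline\gamma\ge\theta$ remains to be considered in Theorem 1.

### 6.2 Tightness of Theorem 1

**Theorem 4.** Let $\overline\gamma\in[\theta,1/\theta)$. The following holds.

(i) For any $\lambda\in(0,(\theta\overline\gamma)^s)$, there are a system (11) satisfying Conditions 1–3 and a weight with $w_k/\overline\gamma^k$ periodic, such that the optimal solution from $(\mathbf e_0,0)$ satisfies $\sigma(x(k))\ge c_0(\lambda/\overline\gamma)^k$ for some $c_0>0$. In particular, optimal solutions can be unbounded whenever $\overline\gamma<\gamma^\star$.

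(ii) For any $\underline\gamma\in(0,\overline\gamma]$ with $\underline\gamma<(\theta\overline\gamma)^s$, there are a time-invariant bilinear system and stage cost satisfying Conditions 1–3, a weight satisfying (5), and an initial condition from which every optimal solution has $\sigma\ge1$ at infinitely many times. □

**Proof.** Take $G=K$. The function $t(\rho):=K\overline\gamma(\theta\overline\gamma)^\rho$ decreases from $K\overline\gamma>\theta$ to $0$ on $[0,\infty)$. Let $\rho_0$ solve $t(\rho_0)=\theta$, that is, $(\theta\overline\gamma)^{1+\rho_0}=\theta^2/K$. By (1),
$$\theta^{1/(1+\rho_0)}=(\theta\overline\gamma)^s.$$
Given $\lambda<(\theta\overline\gamma)^s$, we can therefore choose a rational $\rho=n/m>\rho_0$, with $n\ge2$, such that $t:=t(\rho)$ satisfies
$$t<\theta,\qquad\lambda_0:=t^{m/N}>\lambda.$$
Since $t/(1-t)<\theta/L$, there is $\varepsilon>0$ with $(1+n\varepsilon)\,t/(1-t)<\theta/L$.

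Let $\nu_k$ be the number of active times before $k$, and set
$$w_k:=\varepsilon_k\,t^{\nu_k}/\pi_k.$$
Here $\varepsilon_k=1$ at active times, and $\varepsilon_k\in(0,\varepsilon]$ will be chosen at the other times. If $k$ is active, then $\nu_j>\nu_k$ for all $j>k$. Each value of $\nu_j$ is taken at one active time and at no more than $n$ other times. Hence
$$\sum_{j>k}w_j\pi_j\le(1+n\varepsilon)\frac{t}{1-t}\,t^{\nu_k}<\frac\theta L\,w_k\pi_k,$$
which is (12).

Over one period, $t^{\nu_k}$ is multiplied by $\lambda_0^N$, and $\pi_k$ by $K^m\theta^n=(\lambda_0/\overline\gamma)^N$. Thus the sequences $\pi_k(\overline\gamma/\lambda_0)^k$ and $t^{\nu_k}/(\pi_k\overline\gamma^k)$ are positive and periodic. Item (i) follows from Lemma 2 by taking $\varepsilon_k=\varepsilon$ at non-active times. For its last assertion, note that $\overline\gamma<\gamma^\star$ means $\overline\gamma<(\theta\overline\gamma)^s$, so we may take $\lambda>\overline\gamma$.

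For (ii), take $\lambda=\underline\gamma$, and $\varepsilon_k=\varepsilon(\underline\gamma/\overline\gamma)^k$ at non-active times. Then (5) holds, and $w_k=O(\underline\gamma^k)$ along the non-active times. Choose $\delta\in(0,1)$ with $(1-\delta)\lambda_0>\underline\gamma$. Write (11) as $x^+=Ax+Bu$, add a scalar state $y$ and an input $v\in[0,1]$, and consider
$$x^+=(1-\delta v)(Ax+Bu),\qquad y^+=v,\qquad\sigma=|x|_1+|y|,\qquad\ell=\sigma+|u|_1+v.$$
Conditions 1 and 3 still hold. So does Condition 2, with $V=\sigma/L$, $v=0$ and $u$ as before.

Start from $x=\mathbf e_0$, $y=0$ at time $0$. By Lemma 2 with $\chi_k=1-\delta v(k)$, every optimal input has $u=0$. Its cost is then
$$\sum_jw_j\pi_j\prod_{i<j}(1-\delta v(i))+\sum_k(w_k+w_{k+1})\,v(k),$$
which is affine in each $v(k)$. Let $k+2$ be a positive multiple of $N$. Then $k$ and $k+1$ are not active, and $w_{k+2}\pi_{k+2}=\lambda_0^{k+2}$. The slope with respect to $v(k)$ is therefore at most
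$$O(\underline\gamma^k)-\delta(1-\delta)^{k+1}\lambda_0^{k+2}.$$
This is negative for all large such $k$. Optimality then forces $v(k)=1$, and so $y(k+1)=1$. ■

Theorems 1 and 4 solve Problem 1 under Conditions 1–3, except on the curve $\underline\gamma=(\theta\overline\gamma)^s$. Item (i) also shows that the rate in Theorem 1 is exact when $\underline\gamma=\overline\gamma\geq\theta$. In particular, the upper envelope matters: raising $\overline\gamma$ with $\underline\gamma$ fixed can destroy the guarantee.

### 6.3 Tightness for a given contrast

**Theorem 5.** Let $\gamma\in(0,1]$, $\kappa\ge1$ and $\lambda\in(0,\Lambda)$. There are a single-input system (11), which satisfies Conditions 1 and 2, and a weight satisfying (6), such that the optimal solution from $(\mathbf e_0,0)$ satisfies $\sigma(x(k))\ge c_0(\lambda/\gamma)^k$ for some $c_0>0$. □

**Proof.** Choose $n$ and $t$ with $\lambda^{n+1}<t<\Lambda_n$. Take $m=1$ and $G=t/(\gamma^{n+1}\theta^n)$. Let $w_k=\kappa\gamma^k$ at active times and $w_k=\gamma^k$ otherwise.

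The product $w_k\pi_k$ is multiplied by $t$ over each period. It equals $\kappa$ at $k=0$, and $t(\theta\gamma)^{k-n-1}$ for $1\le k\le n$. Hence (12) reads
$$\frac{t}{1-t}(\kappa+\Sigma_n)<\frac\theta L\,\kappa,$$
which is equivalent to $t<\Lambda_n$. Lemma 2 applies, and $\pi_k$ is multiplied by $t/\gamma^N>(\lambda/\gamma)^N$ over each period. ■

The rate in Theorem 2 is thus exact. Since $\Lambda\to1$ as $\kappa\to\infty$, Condition 3 cannot be removed from Theorem 1.

Next, we replace Conditions 1 and 2 by the weaker requirements used in [1]. Namely, we assume that there is a function $W$ with
$$0\le W\le\overline w\sigma,\qquad W(x^+)-W(x)\le-\sigma(x)+\ell(x,u), \tag{13}$$
and that the unweighted optimal cost is at most $\overline v\sigma$, where $\overline v+\overline w=1/L$. Under (6) with $\gamma\le1$, the storage function $c\gamma^\tau W$ satisfies Condition 1 of [1]. Then [1, Proposition 1 and Theorem 1] give global exponential stability for $1-\gamma<L/\kappa$. This is essentially the best possible.

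**Proposition 2.** Let $L<1/3$. There is a planar linear system with a stage cost satisfying the above requirements and having the following property. For any $\kappa\geq1$ and $\gamma>0$ with $1-\gamma\ge L/((1-3L)\kappa)$, some weight satisfying (6) yields an optimal solution with $\sigma\equiv1$. □

**Proof.** Let $r:=1/L-3$ and
$$x_0^+=x_1,\qquad x_1^+=x_0+u,\qquad\sigma=|x|_1,\qquad\ell=2|x_1|+r|u|.$$
Then (13) holds with $W=|x_0|$ and $\overline w=1$. The feedback $u=-x_0$ has unweighted cost $r|x_0|+(r+2)|x_1|$, so we can take $\overline v=r+2$.

Let $w_k=\kappa\gamma^k$ for even $k$ and $w_k=\gamma^k$ for odd $k$, and start from $(\mathbf e_0,0)$. At odd times $j$, we have $x_1(j)=1+\sum_{k<j,\ k\text{ even}}u(k)$. As in Lemma 2, the cost of any input exceeds that of the zero input by at least
$$\Big(\kappa r-\frac{2\gamma}{1-\gamma^2}\Big)\sum_{k\text{ even}}\gamma^k|u(k)|+r\sum_{k\text{ odd}}\gamma^k|u(k)|.$$
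Since $2\gamma/(1-\gamma^2)<1/(1-\gamma)\le\kappa r$, the zero input is the unique optimal input. It keeps $\sigma$ equal to $1$. ■

### 6.4 Tightness of the linear-quadratic exponent

**Theorem 6.** Let $L\le1/17$. There is a single-input linear time-invariant system satisfying Conditions 1–3, with $\sigma=|x|^2$ and $\ell=|x|^2+u^2$, that has the following property. Whenever $\ln(1/\gamma)\ge8L^{3/2}/\ln K$, some weight with $w_k/\gamma^k$ periodic yields an unbounded optimal solution. □

**Proof.** Let $\beta:=\sqrt{L/\theta}\le1/4$, $\alpha:=1+\beta$, $\eta:=\sqrt\theta$ and $N:=\lfloor\ln K/(2a)\rfloor$. Since $a\le\beta^2\le1/16$, we have $N\ge8$, and hence $N\ge4\ln K/(9a)$. With indices modulo $N$, consider
$$x_1^+=\alpha\eta^{1-N}(x_0+\beta u),\qquad x_{i+1}^+=\eta x_i\quad(1\le i<N).$$
Condition 1 is clear, and Condition 2 holds with $V=|x|^2/L$ and $u=-x_0/\beta$. Condition 3 follows from the Cauchy–Schwarz inequality and
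$$\alpha^2\theta^{1-N}(1+\beta^2)=\alpha^2\theta^{-N}\le\tfrac{25}{16}\sqrt K\le K.$$

Let $w_k=\gamma^k$ at multiples of $N$ and $w_k=\varepsilon\gamma^k$ otherwise, and start from $(\mathbf e_0,0)$. The inputs at times that are not multiples of $N$ do not affect the coordinates $x_{k\bmod N}(k)$. Setting them to zero keeps all other coordinates at zero, so they vanish at the optimum.

With $z_l:=x_0(lN)$, $\hat u_l:=u(lN)$ and $\Gamma:=\gamma^N$, the problem becomes, up to an additive constant,
$$\min\sum_{l\ge0}\Gamma^l(qz_l^2+\hat u_l^2),\qquad z_{l+1}=\alpha(z_l+\beta\hat u_l),\qquad q:=1+\varepsilon\sum_{i=1}^{N-1}(\theta\gamma)^{-i}.$$
The assumption on $\gamma$ gives
$$\ln\frac1\Gamma\ge\frac{32L^{3/2}}{9a}\ge\frac{32}9\,\theta^{3/2}\beta>3\beta,$$
so $\Gamma\alpha^3<1$. We fix $\varepsilon>0$ small enough that $\Gamma\alpha^2(1+q\beta)<1$.

The value function of the scalar problem is $Pz^2$, and comparison with the zero input gives $P\le q/(1-\Gamma\alpha^2)$. Therefore $\Gamma\alpha^2\beta^2P<\beta$. By the Bellman equation, the optimal solution satisfies
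$$z_{l+1}=\frac{1+\beta}{1+\Gamma\alpha^2\beta^2P}\,z_l,$$
and the factor exceeds $1$. ■

## 7 Examples

### 7.1 A discount destabilized by modulation

Take $L=1/2$ and $K=4$, so that $\gamma^\star=2^{-1/3}\approx0.794$. System (11) with $m=1$, $n=2$ and $G=4$ reads
$$x_1^+=4(x_0+u),\qquad x_2^+=x_1/2,\qquad x_0^+=x_2/2.$$
The discount $w_k=(3/4)^k$ is stabilizing, since $3/4>1-L$. Now multiply the weights at times $0,3,6,\dots$ by $27$. Inequality (12) becomes $993/37<27$, which is true. The unique optimal input from $(\mathbf e_0,0)$ is then zero, and the state is periodic. By Theorem 1, no bounded modulation that stays away from zero can have this effect when $\gamma\in(2^{-1/3},1]$.

### 7.2 Non-holonomic integrator

Consider, as in [1, Section 7.1],
$$z^+=z+u,\qquad x_3^+=x_3+z_1u_2-z_2u_1,$$
with $z,u\in\mathbb R^2$, $\sigma=|z|^2+10|x_3|$ and $\ell=\sigma+|u|^2$. The unweighted optimal cost is at most $\frac{22}5\sigma$ [2, Section IV-D], so Conditions 1 and 2 hold with $L=5/22$. SA holds by the argument of Section 6. If $\varphi$ is the angle between $z$ and $u$, then
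$$\sigma(x^+)\le\ell+(2|\cos\varphi|+10|\sin\varphi|)\,|z||u|\le(1+\sqrt{26})\,\ell.$$
Hence Condition 3 holds with $K=1+\sqrt{26}$, which gives $\theta^s<0.972$ and $\gamma^\star<0.969$.

By Theorem 1, *every* weight with $c_1\,0.972^k\le w_k\le c_2$ yields global exponential stability. The bound $V^\star\le\frac{22}5w_\tau\sigma$ used in [1] is valid for non-increasing weights, but it is not available for all of these. Indeed, from $z=0$ the state $x_3$ cannot move in one step, so $V^\star\ge(w_\tau+w_{\tau+1})\sigma$ there.

## 8 Conclusion

We have quantified the effect of oscillating weights on the stability of optimally controlled systems. Under detectability alone, the margin $L/\kappa$ that follows from [1] is essentially optimal. When the stage cost dominates the state measure, the dependence of the rate on the contrast becomes logarithmic. It disappears under an additional linear growth bound, and the exact threshold $\gamma^\star$ then satisfies $1-\gamma^\star\sim L^2/\ln K$. For linear-quadratic problems the exponent is $3/2$. We have not settled the equality cases of the thresholds, the best constant in the linear-quadratic bound, or the thresholds in a fixed state dimension.
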